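# Universality of Equivariant Neural Networks for Non-Compact Groups Based on Minimax Pooling of Group Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct neural networks that are exactly equivariant and universal for every group and every pair of finite-dimensional representations. For non-compact groups this has been open: Lawrence and Harris showed that tensor-product networks are not universal for $SL(2,\mathbb R)$, and questioned whether any equivariant architecture could be. Our network is a depth-2 group convolutional neural network (GCNN) followed by *minimax pooling*, which fits a matrix element of the output representation to the feature map. It has a closed-form ridgelet reconstruction formula, and it inherits uniform error bounds from fully-connected networks up to a factor of 2. It is continuous wherever the action is proper. We then show that no architecture can remove the remaining discontinuities in general. On a closed cone of binary forms, continuity and $SL(2,\mathbb R)$-equivariance force the nowhere differentiable Takagi function. On whole representation spaces, they can force a logarithm for a reductive group and a periodic function for $\mathbb R^2$. In each case, equivariant semialgebraic networks can be universal, but continuous ones cannot.

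## 1 Introduction

A basic task in geometric deep learning is to approximate a map $f$ satisfying $f(T_gx)=U_gf(x)$ by networks that obey the same identity exactly. Here $T$ and $U$ are finite-dimensional representations of a group $G$. For compact $G$, it suffices to average a fully-connected neural network (FNN) over the group [3]. However, the Lorentz group in particle physics [4] and $SL(2,\mathbb R)$ in polynomial optimization [2] have no invariant probability measure, and their representations are not unitary.

The known approaches are limited in three ways. (1) Tensor-product networks [2, 4, 5, 6] compute equivariant polynomials multiplied by invariants. Lawrence and Harris [2] found a natural $SL(2,\mathbb R)$-equivariant map that these cannot approximate, which "casts doubt on the possibility of any universal $SL(2,\mathbb R)$-equivariant architecture". (2) Frames and canonicalization [7–10] multiply the output of an FNN by matrices $U_g$, which may amplify its error without bound (Example 4). (3) GCNNs are universal for non-compact groups [1, 11], but they output a function on $G$ rather than a vector in a prescribed representation.

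In this study, we resolve the question of Lawrence and Harris for all groups, starting from the third approach.

**Group Convolution as a Matrix Element.** Sonoda, Ishikawa and Ikeda [1] define the convolution of a filter $a$ and an input $x$ as a matrix element of an arbitrary representation, $(a*_Tx)(g)=\langle T_g^{-1}x,a\rangle$. Their key observation is that an equivariant feature map is determined by its value at the identity, where a GCNN is an FNN. The ridgelet transform for FNNs therefore serves for GCNNs, without unitarity or a Haar measure. Applied to our target, this gives a GCNN with
$$\sum_i c_i\,\sigma\big((a_i*_Tx)(g)-b_i\big)\approx f(T_g^{-1}x)=U_g^{-1}f(x)$$
for all $g$ such that $T_g^{-1}x$ lies in a given compact set.

**Minimax Pooling.** The right-hand side is again a matrix element, now of $U$, with the unknown vector $f(x)$. We recover this vector by fitting $g\mapsto U_g^{-1}y$ to the feature map in a weighted uniform norm. The residual is never multiplied by $U_g$, so the error is not amplified.

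**Challenges and Contributions.** We prove a reconstruction formula (Theorem 1) and $cc$-universality (Theorem 2) for pooled GCNNs, with no assumption on $G$, $T$ or $U$.

The harder issue is continuity. If the action is not proper, a sequence of orbits can converge to several orbits at once, and the pooling may jump there. We show that this cannot be repaired in general (Theorems 3 and 4). Such limits impose functional equations on *all* continuous equivariant maps, and we design the equations so that their solutions are out of reach.

| Group | Domain | Forced function | Continuous equivariant maps that are not dense |
|---|---|---|---|
| $SL(2,\mathbb R)$, $SO^+(1,3)$ | closed semialgebraic set | Takagi function | locally Lipschitz, piecewise smooth, or definable |
| $SL(13,\mathbb R)\times\mathbb R_{>0}^9$ | whole space | logarithm | semialgebraic |
| $\mathbb R^2$ | whole space | periodic function | definable |

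## 2 Notation and Basic Terminologies

**Notation.** $\mathcal X=\mathbb R^m$ and $\mathcal Y=\mathbb R^n$ carry Euclidean norms. We write $\|f\|_K:=\sup_{x\in K}|f(x)|$, and $\mathcal S$ for the Schwartz class. The Fourier transforms on $\mathcal X$ and on $\mathbb R$ are $\widehat{\,\cdot\,}$ and $\cdot^\sharp$.

### 2.1 Group Representation and Universality

We fix a group $G$ and representations $T:G\to GL(\mathcal X)$ and $U:G\to GL(\mathcal Y)$. A *domain* is a $G$-invariant, locally closed set $\Omega\subset\mathcal X$, such as an invariant open or closed set. A map $f:\Omega\to\mathcal Y$ is *equivariant* if $f(T_gx)=U_gf(x)$ for all $g\in G$ and $x\in\Omega$.

A family of equivariant maps on $\Omega$ is *$cc$-universal* if, for every continuous equivariant $f$, compact $K\subset\Omega$ and $\varepsilon>0$, it has a member $F$ with $\|F-f\|_K<\varepsilon$.

### 2.2 GCNN and Ridgelet Transform

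The activation $\sigma:\mathbb R\to\mathbb R$ is continuous, has at most polynomial growth, and is not a polynomial. A *finite GCNN* is
$$Z(x)(g)=\sum_{i=1}^N c_i\,\sigma\big((a_i*_Tx)(g)-b_i\big),\qquad (a_i,b_i,c_i)\in\mathcal X\times\mathbb R\times\mathcal Y.$$
Following [1], its *integral representation* and the *ridgelet transform* are
$$S[\gamma](x)(g):=\int_{\mathcal X\times\mathbb R}\gamma(a,b)\,\sigma\big((a*_Tx)(g)-b\big)\,da\,db,\qquad R[\psi;\rho](a,b):=\int_{\mathcal X}\psi(x)\,\rho(\langle a,x\rangle-b)\,dx.$$
A real function $\rho\in\mathcal S(\mathbb R)$ is *admissible* if $\rho^\sharp\in C_c^\infty(\mathbb R\setminus\{0\})$ and $(2\pi)^{m-1}\langle\sigma^\sharp,\overline{\rho^\sharp}|\omega|^{-m}\rangle=1$.

Finite and continuous GCNNs both satisfy
$$Z(x)(g)=Z_e(T_g^{-1}x),\qquad Z_e(x):=Z(x)(e).\tag{1}$$

### 2.3 Semialgebraic and Definable Maps

A map is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. By the Tarski–Seidenberg theorem, any map specified by a first-order formula in semialgebraic data is semialgebraic [16]. This covers networks built from ReLU, tensor products, norms, divisions, and maxima over semialgebraic sets.

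More generally, a map is *definable* if it is definable in some o-minimal expansion of the real field. This also allows $\exp$, $\log$, $\tanh$ and softmax [17, 18]. A definable subset of $\mathbb R$ is a finite union of points and intervals, and a definable function of one variable is piecewise $C^1$.

## 3 Minimax Pooling

### 3.1 Window and Center

A *window* is a continuous function $w:\Omega\to[0,1]$ with compact support $\Lambda\subset\Omega$. Its max pooling $\bar w(x):=\sup_g w(T_g^{-1}x)$ is invariant.

Every compact $K\subset\Omega$ has a window that equals 1 on $K$ and is the restriction of a semialgebraic function. Indeed, write $\Omega$ as a closed subset of an open set $O$. Cover $K$ by finitely many balls $B(z_i,r_i)$ whose closed doubles lie in $O$, and put $w(x)=\max_i\min\{1,(2-|x-z_i|/r_i)_+\}$.

A nonempty compact convex set $M\subset\mathcal Y$ has a unique enclosing ellipsoid of least volume within its affine hull [19]. Let $\operatorname{cen}M$ be its center. By uniqueness, $\operatorname{cen}(AM)=A\operatorname{cen}M$ for every $A\in GL(\mathcal Y)$. We use the center only to break ties.

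### 3.2 Pooling Operator $\Pi$

**Definition 1.** Let $Z$ satisfy (1) with $Z_e$ continuous. Put
$$J(x,y):=\sup_{g\in G}\,w(T_g^{-1}x)\,\big|U_g^{-1}y-Z(x)(g)\big|,\qquad M(x):=\operatorname*{argmin}_{y\in\mathcal Y}J(x,y).$$
The *minimax pooling* of $Z$ is $\Pi[Z](x):=\bar w(x)\operatorname{cen}M(x)$ if $\bar w(x)>0$, and $\Pi[Z](x):=0$ otherwise.

Suppose that $G$ is a topological group and that $T,U$ are continuous. We call $x_0\in\Omega$ *proper* if it has a neighborhood $V$ in $\Omega$ such that $\{g:T_g^{-1}V\cap\Lambda\neq\emptyset\}$ is relatively compact. If $G$ acts properly on $\Omega$, every point is proper.

**Proposition 1.** The map $\Pi[Z]:\Omega\to\mathcal Y$ is well defined and has the following properties.

1. It is equivariant.
2. For every equivariant $f:\Omega\to\mathcal Y$, we have $\|\Pi[Z]-f\|_{\{w=1\}}\le2\|Z_e-f\|_\Lambda$. If $Z_e=f$ on $\Lambda$, then $\Pi[Z]=\bar wf$ on $\Omega$.
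3. It is continuous at every proper point.
4. It is semialgebraic if $G,T,U,\Omega,w$ and $Z_e$ are.

The proof is given in Appendix A.1.

## 4 Main Results

### 4.1 Reconstruction Formula

**Theorem 1 (Main Theorem 1/4).** Admissible functions $\rho$ exist. Let $\rho$ be admissible, and let $f:\Omega\to\mathcal Y$ be an equivariant map that agrees on $\Lambda$ with some $\psi\in\mathcal S(\mathcal X;\mathcal Y)$. Then
$$\Pi\big[S[R[\psi;\rho]]\big](x)=\bar w(x)f(x),\qquad x\in\Omega.$$

In particular, $f$ is recovered exactly on every orbit that meets $\{w=1\}$.

### 4.2 $cc$-Universality of Finite Pooled GCNNs

**Theorem 2 (Main Theorem 2/4).** Let $G,T,U$ and the domain $\Omega$ be arbitrary. Let $f:\Omega\to\mathcal Y$ be continuous and equivariant, let $K\subset\Omega$ be compact, and let $w$ be a window equal to 1 on $K$. For every $\varepsilon>0$, there is a finite GCNN $Z$ with
$$\|\Pi[Z]-f\|_K<\varepsilon.$$
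Hence the finite pooled GCNNs are $cc$-universal.

Theorems 1 and 2 are proved in Appendix A.2. By Proposition 1(2), a depth-2 FNN with $N$ neurons and error $\varepsilon$ on $\Lambda$ gives an exactly equivariant network with $N$ filters and error at most $2\varepsilon$ on $K$.

### 4.3 Failure of Continuous Universality for $SL(2,\mathbb R)$ and the Lorentz Group

Let $\tau(u):=2\min\{u,1-u\}$ on $[0,1]$, and let $\tau^k$ be its $k$-th iterate. The *Takagi function* $\mathrm{Tk}:=\sum_{k\ge1}2^{-k}\tau^k$ is continuous and has a finite derivative at no point [20].

**Theorem 3 (Main Theorem 3/4).** Let $SL(2,\mathbb R)$ act by change of variables on the space $\mathcal X$ of 6-tuples of binary sextics and on the space $\mathcal Y$ of binary quadratics. There exist a closed invariant semialgebraic cone $\Omega\subset\mathcal X$ and a line segment $K=\{x_u:u\in[0,1]\}\subset\Omega$, parametrized affinely, with the following properties.

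1. For every continuous equivariant $F:\Omega\to\mathcal Y$, there is $\kappa_F\in\mathbb R$ such that
$$F(x_u)(1,0)=\kappa_F\,\big(2+\mathrm{Tk}(u)\big),\qquad u\in[0,1].$$
2. There is a continuous equivariant $f$ with $\kappa_f=1$.

The same conclusion holds for $SO^+(1,3)$, on a closed semialgebraic domain in a tensor representation, for one coordinate of a four-vector output.

If $u\mapsto F(x_u)$ is differentiable at even one point, then $\kappa_F=0$, and $F$ misses this coordinate of $f$ by at least 2 throughout $K$. In contrast, the pooled ReLU networks of Theorem 2 are semialgebraic and approximate $f$ to any precision. The proof is given in Appendix A.3.

### 4.4 Failure of Continuous Universality on the Whole Space

The obstruction does not require a special domain.

**Theorem 4 (Main Theorem 4/4).** In each of the following cases, there exist semialgebraic representations $T,U$, a continuous equivariant map $f:\mathcal X\to\mathcal Y$, a compact set $K$ and $\varepsilon>0$ such that $\|F-f\|_K\ge\varepsilon$ for every continuous equivariant $F:\mathcal X\to\mathcal Y$ of the stated kind.

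- **(a)** $G\cong SL(13,\mathbb R)\times\mathbb R_{>0}^9$, which is connected and reductive, and $F$ is semialgebraic.
- **(b)** $G=\mathbb R^2$, the output is an invariant scalar, and $F$ is definable.

The proofs are given in Appendices A.4 and A.5.

## 5 Examples

**Example 1 (Invariant scalar output).** Let $U$ be trivial and $n=1$, and suppose that $w=1$ on the orbit of $x$. Then $\Pi[Z](x)=\frac12\big(\sup_gZ(x)(g)+\inf_gZ(x)(g)\big)$. Thus $\Pi$ extends the midpoint of max and min pooling.

**Example 2 (Positivity certificates).** Let $\Omega$ be the open cone of positive binary forms of degree $2d\ge2$. The target of [2] sends $p$ to its Gram matrix of maximal determinant. It is continuous and equivariant, and tensor-product networks fail to approximate it at $\xi_1^8+\xi_2^8$.

On a compact subset of $\Omega$ we have $p(\xi)\ge c|\xi|^{2d}$, so a bound on $p\circ g$ gives a bound on $g$. The action is therefore proper, and *continuous* pooled GCNNs approximate this target uniformly on compact sets.

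**Example 3 (Four-momenta).** Let $G=SO^+(1,3)$ and $\Omega=(\mathbb R^{1,3})^k$, with any tensor output. Theorem 2 applies to every compact set, including those that contain collinear massless configurations, whose orbits are not closed. On the smaller domain where the total momentum is future timelike, the action is proper and the networks are continuous.

**Example 4 (Instability of frames).** Let $SL(2,\mathbb R)$ act on symmetric $2\times2$ inputs and outputs by $x\mapsto gxg^\top$. A weighted frame [9, 10] makes a map $\varphi$ equivariant by forming $\int U_g\varphi(T_g^{-1}x)\,d\mu_x(g)$ with probability measures $\mu_x$.

A constant error $\varepsilon I$ in $\varphi$ becomes the equivariant error $E(x)=\varepsilon\int gg^\top d\mu_x(g)$, if this integral converges. The matrix $E(sI)$ commutes with rotations, and $\operatorname{tr}gg^\top\ge2$. Hence $E(sI)=\kappa I$ with $\kappa\ge\varepsilon$. By equivariance, $E(\operatorname{diag}(1,s^2))$ has norm at least $\varepsilon/s$. So for *every* weighted frame, the error is unbounded on a bounded set. Minimax pooling, with a window on $\mathcal X$ equal to 1 on that set, at most doubles it.

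## 6 Discussion

### 6.1 Related Works on Equivariant Universality

**Polynomial Models.** Tensor-product networks for non-compact groups were developed in [4, 5]. Liu and Kileel [6] characterize the maps that polynomial covariants with learned invariant coefficients can approximate, and deduce universality for compact groups. The negative result of [2] concerns this model class. Theorems 3 and 4 concern all continuous equivariant maps of a given regularity, however they are computed.

**Frames and Canonicalization.** These methods were introduced in [7, 8] and extended to non-compact Lie groups in [10]. Dym, Lawrence and Siegel [9] showed that continuous canonicalization can be impossible. Their groups are compact, so continuous universal networks still exist there. For proper actions, averaging against a cut-off function is classical [14] and offers another route to Example 2. Theorem 2 does not need properness.

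**GCNNs and Pooling.** Identity (1) and the Fourier argument in Appendix A.2 come from [1]; see also [11, 15]. Optimizing over the group to obtain *invariants* appears in max filtering [13] and adaptive canonicalization [12]. The factor 2 in Proposition 1 is the usual estimate for a best approximation.

**Classical Tools.** Appendix A.4 uses the passage from translation-invariant polynomials to covariants of binary forms [21], and the elimination of ridge functions by differentiation [22].

### 6.2 Review of Assumptions

**Group and Representations.** Theorems 1 and 2 need no topology on $G$. The orbits need not be closed, and the stabilizers need not be compact.

**Continuity.** Theorems 3 and 4 exclude a continuous version of Theorem 2, but particular representations may still admit one. We do not decide whether continuous semialgebraic networks can be universal for $SL(2,\mathbb R)$ or $SO^+(1,3)$ on whole representation spaces.

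**Computation.** Like max pooling, minimax pooling optimizes over the group. In the semialgebraic case, quantifier elimination reduces it to a finite algebraic procedure. We make no claim about efficiency in high dimension.

## A Proofs

### A.1 Proposition 1

Write $\varphi=Z_e$ and $B=\|\varphi\|_\Lambda$.

**Step 1 (Well-definedness and equivariance).** Let $\bar w(x)>0$. The function $J(x,\cdot)$ takes values in $[0,\infty]$ and is convex and lower semicontinuous. It is coercive, since some $g$ has positive weight and $U_g$ is invertible. Also $J(x,0)\le\bar w(x)B<\infty$. Thus $M(x)$ is nonempty, compact and convex.

Substituting $g\mapsto hg$ and using (1) gives $J(T_hx,U_hy)=J(x,y)$. Hence $M(T_hx)=U_hM(x)$, which proves assertion 1.

**Step 2 (Error bound).** Since $U_g^{-1}f(x)=f(T_g^{-1}x)$, we have $J(x,f(x))\le\|\varphi-f\|_\Lambda$. If $w(x)=1$ and $y\in M(x)$, the term $g=e$ gives
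$$|y-\varphi(x)|\le J(x,y)\le J(x,f(x))\le\|\varphi-f\|_\Lambda.$$
The center of the least enclosing ellipsoid belongs to $M(x)$, since it is a convex combination of contact points by John's theorem [19]. The bound follows from the triangle inequality and $\bar w(x)=1$.

If $\varphi=f$ on $\Lambda$ and $\bar w(x)>0$, then $\min J(x,\cdot)=0$. Any $g$ of positive weight then forces $M(x)=\{f(x)\}$.

**Step 3 (Continuity).** Let $x_0$ be proper, with neighborhood $V$. For $x\in V$, the suprema defining $J$ and $\bar w$ are maxima over one compact set $C\subset G$. So $J$ is continuous on $V\times\mathcal Y$, and $\bar w$ is continuous on $V$.

Let $x\in V$ with $\bar w(x)>0$, and let $g\in C$ attain $\bar w(x)$. For $y\in M(x)$,
$$\bar w(x)\,|U_g^{-1}y-\varphi(T_g^{-1}x)|\le J(x,0)\le\bar w(x)B.$$
Hence $|y|\le2B\max_{g\in C}\|U_g\|$. This proves continuity at $x_0$ when $\bar w(x_0)=0$.

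Suppose that $\bar w(x_0)>0$. We claim that $M(x_0)$ is a single point. This is clear if the minimum is zero. Otherwise, take two distinct minimizers, and choose $g$ attaining the maximum at their midpoint. This $g$ has positive weight. Strict convexity of the Euclidean ball makes its term at the midpoint smaller than the minimum, a contradiction.

As $x\to x_0$, the elements of $M(x)$ stay bounded and all their limit points minimize $J(x_0,\cdot)$. This proves assertion 3.

**Step 4 (Semialgebraicity).** Suprema and sets of minimizers are expressed by first-order formulas. So is the center: if $\dim M=k\ge1$, it is the vector $c$ of any pair $(c,A)\in\mathcal Y\times\mathbb R^{n\times k}$ minimizing $\det(A^\top A)$ subject to $M\subset\{c+Az:|z|\le1\}$. The Tarski–Seidenberg theorem gives assertion 4. ∎

### A.2 Theorems 1 and 2

**Step 1 (Admissibility).** Since $\sigma$ is not a polynomial, $\sigma^\sharp$ is not supported at the origin. So $\int\sigma\rho_0\ne0$ for some $\rho_0$ with $\rho_0^\sharp\in C_c^\infty(\mathbb R\setminus\{0\})$. Taking the real or imaginary part and rescaling, we may assume that $\rho_0$ is real and $(2\pi)^m\int\sigma\rho_0=1$. Then $\rho^\sharp:=|\omega|^m\rho_0^\sharp$ defines an admissible $\rho$.

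**Step 2 (Reconstruction).** Put $\gamma=R[\psi;\rho]$. Its Fourier transform in $b$ is $\gamma^\sharp(a,\omega)=\widehat\psi(\omega a)\overline{\rho^\sharp(\omega)}$. This is a Schwartz function of $(a,\omega)$, because $\omega$ ranges over a compact subset of $\mathbb R\setminus\{0\}$. Hence $\gamma$ is Schwartz, and integration in $a$ commutes with the pairing against $\sigma^\sharp$:
$$S[\gamma](x)(e)=\frac1{2\pi}\Big\langle\sigma^\sharp,\ \overline{\rho^\sharp(\omega)}\int_{\mathcal X}\widehat\psi(\omega a)e^{i\omega\langle a,x\rangle}da\Big\rangle=(2\pi)^{m-1}\big\langle\sigma^\sharp,\overline{\rho^\sharp}|\omega|^{-m}\big\rangle\psi(x)=\psi(x).$$
Proposition 1(2) now gives Theorem 1.

**Step 3 (Discretization).** Choose $\psi\in C_c^\infty(\mathcal X;\mathcal Y)$ with $\|\psi-f\|_\Lambda<\varepsilon/4$, and put $\gamma=R[\psi;\rho]$. The map $(a,b)\mapsto\gamma(a,b)\sigma(\langle a,\cdot\rangle-b)$ is continuous and integrable with values in $C(\Lambda;\mathcal Y)$. Its integral is $\psi$. A sufficiently fine Riemann sum over a sufficiently large cube is a finite GCNN with $\|Z_e-\psi\|_\Lambda<\varepsilon/4$. Proposition 1(2) gives Theorem 2. ∎

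### A.3 Theorem 3

We regard $x\in\mathcal X$ as a homogeneous polynomial map $\mathbb R^2\to\mathbb R^6$ of degree 6. Equivariance then reads $F(x\circ g)=F(x)\circ g$. Put $h=2+\mathrm{Tk}$ and $\alpha=1+\tau/2$, so that
$$h(u)=\tfrac12h(\tau(u))+\alpha(u).\tag{2}$$

**Step 1 (Domain).** Put
$$P(u)=(1,u,0,0,0,0),\qquad P_*=(0,1,0,0,0,0),\qquad A_u=\tfrac18P(\tau(u)),\qquad B_u=\alpha(u)^3P_*.$$
With $c(\xi)=\xi_1\xi_2(\xi_1^2-\xi_2^2)$, define
$$p_u(\xi)=A_u\xi_1^6+B_u\xi_2^6+\big(P(u)-A_u-B_u\big)\xi_1^4\xi_2^2+c(\xi)\big(0,0,\xi_1^2,\xi_1\xi_2,\xi_2^2,u|\xi|^2\big).$$
On the four lines where $c$ vanishes,
$$p_u(1,0)=\tfrac18P(\tau(u)),\qquad p_u(0,1)=\alpha(u)^3P_*,\qquad p_u(1,\pm1)=P(u).\tag{3}$$
Thus $p_u(\xi)\ne0$ for all $\xi\ne0$. By compactness, $|p_u(\xi)|\ge c_0|\xi|^6$ with $c_0>0$ independent of $u$.

It follows that the continuous map $\Theta(u,A)=p_u\circ A$ is proper on $[0,1]\times\{A\in\mathbb R^{2\times2}:\det A\ge0\}$. Its image $\Omega$ is a closed invariant semialgebraic cone, and $\Theta$ is a quotient map onto $\Omega$. Taking $A\xi=(\xi_1,\xi_1)$ shows that $x_u:=P(u)\xi_1^6$ belongs to $\Omega$.

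**Step 2 (Target).** Put $Q_u(\xi)=\frac12h(\tau(u))\xi_1^2+\alpha(u)\xi_2^2$. We define a function $H$ on $\bigcup_up_u(\mathbb R^2)$ by
$$H(s^3P(v))=s\,h(v),\qquad H(s^3P_*)=s\qquad(s\ge0,\ v\in[0,1]),$$
and by $H(p_u(\xi))=Q_u(\xi)$ when $c(\xi)\neq0$.

These rules do not conflict. The vectors $P(v)$ and $P_*$ span distinct rays, on which the last four coordinates vanish. When $c(\xi)\ne0$, the last four coordinates of $p_u(\xi)$ do not all vanish, and they determine $u$ and $\pm\xi$.

By (2) and (3), the identity $H(p_u(\xi))=Q_u(\xi)$ also holds when $c(\xi)=0$. Therefore $f(x):=H\circ x$ satisfies $f(p_u\circ A)=Q_u\circ A$. It takes values in $\mathcal Y$ and is equivariant. It is continuous because $f\circ\Theta$ is. Finally, $f(x_u)(1,0)=h(u)$.

**Step 3 (Rigidity).** Let $F$ be continuous and equivariant. For $z\in\bigcup_up_u(\mathbb R^2)$, put $H_F(z):=F(z\xi_1^6)(1,0)$. Equivariance under diagonal matrices gives $H_F(s^3z)=sH_F(z)$ for $s>0$.

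For $\epsilon>0$, consider the quadratic form $R_{u,\epsilon}:=\epsilon^{-2}F(p_u\circ\epsilon I)$. Equivariance gives $F(p_u\circ A)=R_{u,\epsilon}\circ A$ whenever $\det A=\epsilon^2$. For $\eta\in\mathbb R^2\setminus\{0\}$, let $A_\epsilon$ have columns $\eta$ and $\epsilon^2(-\eta_2,\eta_1)/|\eta|^2$. Then $p_u\circ A_\epsilon\to p_u(\eta)\xi_1^6$ as $\epsilon\to0$, so
$$R_{u,\epsilon}(\eta)=F(p_u\circ A_\epsilon)(1,0)\longrightarrow H_F(p_u(\eta)).$$

Every quadratic form satisfies $R(1,1)+R(1,-1)=2R(1,0)+2R(0,1)$. Pass to the limit and use (3). With $h_F(u):=H_F(P(u))$ and $\kappa_F:=H_F(P_*)$, we obtain
$$h_F(u)=\tfrac12h_F(\tau(u))+\kappa_F\,\alpha(u).$$
By (2), the bounded function $r=h_F-\kappa_Fh$ satisfies $r=\frac12r\circ\tau$. Hence $r=0$.

**Step 4 (Lorentz group).** The stabilizer in $SO^+(1,3)$ of a spacelike unit vector $v_0$ is $SO^+(1,2)\cong SL(2,\mathbb R)/\{\pm I\}$. As representations of this subgroup, the quadratics are $v_0^\perp\subset\mathbb R^{1,3}$, and the sextics embed in $\mathrm{Sym}^3\mathbb R^{1,3}$. Put
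$$\Omega'=\{(gv_0,gx):g\in SO^+(1,3),\ x\in\Omega\},\qquad f'(gv_0,gx)=gf(x).$$
The map $g\mapsto gv_0$ has local continuous sections over its image, which is a closed hyperboloid. So $\Omega'$ is closed and semialgebraic, and $f'$ is well defined, continuous and equivariant. For any continuous equivariant $F'$ on $\Omega'$, Step 3 applies to the $v_0^\perp$-component of $F'(v_0,\cdot)$. ∎

### A.4 Theorem 4(a)

**Step 1 (Representations).** Let $I=\{1,1',\dots,7,7'\}$. Let $\mathcal X$ be the space of $13\times14$ matrices $x=(v_i)_{i\in I}$, and let $\mathcal Y$ be the space of sextic forms on $\mathbb R^{13}$. Let $\delta(x)\in\mathbb R^I$ be the vector of signed maximal minors, so that $x\,\delta(x)=0$. Products of vectors in $\mathbb R^I$ are taken coordinatewise.

Let $L\subset\mathbb R^7$ be spanned by $(1,\dots,1)$ and $(1^3,\dots,7^3)$. For $d\in\mathbb R^I_{>0}$, put $u(d)=(\log(d_j/d_{j'}))_{j=1}^7$. Define
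$$G=\Big\{(g,\lambda)\in GL(13,\mathbb R)\times\mathbb R_{>0}^I:\ \det g=\prod_i\lambda_i,\ \ u(\lambda)\in L\Big\},$$
$$T_{(g,\lambda)}x=(\lambda_i^{-1}gv_i)_{i\in I},\qquad U_{(g,\lambda)}\psi=(\det g)\,\psi\circ g^{-1}.$$
Then $G\cong SL(13,\mathbb R)\times\mathbb R_{>0}^9$. It is semialgebraic because $L$ is rational. Moreover, $\delta(T_{(g,\lambda)}x)=\lambda\,\delta(x)$.

**Step 2 (Target).** For $d,y\in\mathbb R^I$, consider the $6\times7$ matrix whose $l$-th column is
$$(1,l^3)\otimes\big(d_ld_{l'},\ d_ly_{l'}+y_ld_{l'},\ y_ly_{l'}\big).$$
Let $c_j(d,y)$ be its signed minor omitting column $j$. This polynomial has degree 6 in $y$. It is invariant under the simultaneous action of $SL(2,\mathbb R)$ on the vectors $(d_i,y_i)$, because that action multiplies the matrix on the left by a matrix of determinant 1.

By the first fundamental theorem for $SL(2)$, every such invariant is a polynomial in the brackets $d_iy_k-d_ky_i$ [21]. For $d=\delta(x)$, this bracket equals $\pm\det\big(xy,(v_r)_{r\ne i,k}\big)$. Hence there is a polynomial map $C_j:\mathcal X\to\mathcal Y$ with
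$$C_j(x)(xy)=c_j(\delta(x),y).$$

Put $W_j=\delta_j\delta_{j'}C_j$. We check two properties on matrices of rank 13; they extend to $\mathcal X$ by continuity.

- $W_j$ is equivariant. Indeed, $d_jd_{j'}c_j$ is linear in each of the 14 vectors $(d_i,y_i)$, and $(T_{(g,\lambda)}x)(\lambda y)=g(xy)$.
- $\sum_j\nu_jW_j=0$ for every $\nu\in L$. Indeed, $(c_j)_j$ lies in the kernel of the matrix above, which has the rows $(d_ld_{l'})_l$ and $(l^3d_ld_{l'})_l$.

Now define
$$f:=\sum_{j=1}^7\delta_j\delta_{j'}\log\Big|\frac{\delta_j}{\delta_{j'}}\Big|\ C_j.$$
The function $ab\log|a/b|$ extends continuously by zero to $\{ab=0\}$, so $f$ is continuous on $\mathcal X$. The action of $G$ shifts the vector of logarithms by an element of $L$. By the two properties above, $f$ is equivariant where all minors are nonzero, and hence everywhere.

**Step 3 (Reduction to the minors).** Let $F$ be any continuous equivariant map. Two matrices with the same $\delta=d\neq0$ have the same kernel and differ by an element of $SL(13,\mathbb R)$. So
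$$\widetilde F(d,y):=F(x)(xy),\qquad\delta(x)=d,$$
is well defined.

On $\{d_k\ne0\}$ we can choose $x=x(d)$ continuously and rationally. Take $(v_i)_{i\ne k}$ to be the standard basis with one vector multiplied by $\pm d_k$, and put $v_k=-\sum_{i\ne k}d_iv_i/d_k$. Hence $\widetilde F$ is continuous for $d\ne0$. It is a sextic form in $y$, and
$$\widetilde F(d,y+sd)=\widetilde F(d,y),\qquad\widetilde F(\lambda d,\lambda y)=\Big(\prod_i\lambda_i\Big)\widetilde F(d,y)\quad\text{if }u(\lambda)\in L.$$
For $d>0$, put
$$\Phi_u(t):=\frac{\widetilde F(d,d\,t)}{\prod_id_i}.$$
This sextic form in $t\in\mathbb R^I$ depends only on $u=u(d)$ modulo $L$. It is unchanged when a common constant is added to all $t_i$.

**Step 4 (Seven limits).** Fix $j$ and expand $\Phi_u=\sum_{a,b}\Phi_u^{ab}\,t_j^at_{j'}^b$, where $\Phi_u^{ab}$ is a polynomial in the other twelve variables. Put $d_j=se^{u_j}$ and $d_{j'}=s$, and keep the other $d_i$ fixed. Up to a fixed positive factor and a fixed rescaling of the other variables, the coefficient of $y_j^ay_{j'}^b$ in $\widetilde F(d,y)$ is
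$$s^{2-a-b}\,e^{(1-a)u_j}\,\Phi_u^{ab}.$$
As $s\to0$, it converges to a limit independent of $u_j$. Hence $\Phi_u^{ab}=0$ for $a+b>2$. For $a+b=2$, the coefficient $\Phi_u^{ab}$ depends on $u_j$ only through the factor $e^{(a-1)u_j}$. It is therefore annihilated by
$$D_j:=\partial_{u_j}^3-\partial_{u_j}.$$

**Step 5 (Differential equations).** Put $\phi_u(s_1,\dots,s_7):=\Phi_u(s_1,s_1,\dots,s_7,s_7)$. By Step 4, it has degree at most 2 in each $s_j$, and $D_j$ annihilates its coefficient of $s_j^2$. Thus
$$q_u(\xi):=\prod_{l=1}^7(\xi-l)^2\cdot\phi_u\Big(\frac1{\xi-1},\dots,\frac1{\xi-7}\Big)$$
is a polynomial in $\xi$. Only the coefficient of $s_j^2$ contributes to its value at $\xi=j$, so $D_j\,q_u(j)=0$.

Subtracting $1/\xi$ from every argument leaves $\phi_u$ unchanged and makes the arguments $O(\xi^{-2})$ as $\xi\to\infty$. Since $\phi_u$ is a sextic form, $\deg q_u\le14-12=2$.

Put $h_F(u):=q_u(0)$. For any distinct $j,k,l$, Lagrange interpolation expresses $h_F$ as a fixed linear combination of $q_u(j)$, $q_u(k)$ and $q_u(l)$. Hence, in the sense of distributions,
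$$D_jD_kD_l\,h_F=0,\qquad\sum_j\partial_{u_j}h_F=0,\qquad\sum_jj^3\,\partial_{u_j}h_F=0.$$

Let $z\in\mathbb C^7$ be a common zero of the symbols of these operators. At most two coordinates of $z$ lie outside $\{0,\pm1\}$, and the two linear equations determine any two coordinates from the other five. So there are finitely many common zeros.

By the Nullstellensatz, the ideal generated by the symbols contains, for each $j$, a nonzero polynomial in $z_j$ alone. Thus $h_F$ satisfies a constant-coefficient ordinary differential equation in each variable. It belongs to a finite-dimensional space $\mathcal E$ of exponential polynomials that does not depend on $F$.

**Step 6 (Separation).** Let $x(u)$ be the rational section of Step 3, with $k=7'$, evaluated at $d_j=e^{u_j}$ and $d_{j'}=1$. Put $K=x([0,1]^7)$. The map $F\mapsto h_F$ is linear, and its definition gives $\|h_F\|_{[0,1]^7}\le C\|F\|_K$ for a constant $C$.

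If $F$ is semialgebraic, then $h_F$ belongs to the linear subspace $\mathcal E_0\subset\mathcal E$ of functions that are semialgebraic in $(e^{u_1},\dots,e^{u_7})$.

For the target, $\Phi_u(t)=\sum_ju_jc_j(\mathbf 1,t)$. Hence
$$h_f(u)=(7!)^2\sum_ju_j\,c_j(\mathbf 1,t^*),\qquad t^*_l=t^*_{l'}=-1/l.$$
At $(\mathbf 1,t^*)$, the $l$-th column in Step 2 is $l^{-2}(l^2,-2l,1,l^5,-2l^4,l^3)$. Each $c_j(\mathbf 1,t^*)$ is therefore a nonzero multiple of a Vandermonde determinant with distinct nodes. So $h_f$ is a nonconstant linear function of $u$. The logarithm is not semialgebraic, so $h_f\notin\mathcal E_0$.

The supremum over $[0,1]^7$ is a norm on the finite-dimensional space $\mathcal E$. In this norm, $h_f$ has distance $\varepsilon_0>0$ from $\mathcal E_0$. Consequently, $\|F-f\|_K\ge\varepsilon_0/C$ for every continuous equivariant semialgebraic $F$. ∎

### A.5 Theorem 4(b)

**Step 1 (Representation).** Let $\mathcal X$ be the 14-dimensional space of polynomial maps $x=(p,q,r,s):\mathbb R^2\to\mathbb R^4$ of the form
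$$\begin{aligned}
p(t)&=p_0+\theta t_1+p_1t_2+\tfrac12\alpha t_1^2+\beta t_1t_2, & r(t)&=r_0+r_1t_2+r_2t_2^2+\alpha t_2^3,\\
q(t)&=q_0+q_1t_1+(\theta-\kappa)t_2+\alpha t_1t_2+\tfrac12\beta t_2^2, & s(t)&=s_0+s_1t_1+s_2t_1^2+\beta t_1^3.
\end{aligned}$$
The group $\mathbb R^2$ acts by $T_tx=x(\cdot+t)$. It fixes $\alpha,\beta,\kappa$ and sends $\theta$ to $\theta+\alpha t_1+\beta t_2$.

Put $h(x)=\kappa\cos(\pi\theta/\kappa)$, with $h=0$ when $\kappa=0$. This function is continuous, and it is unchanged under $\theta\mapsto-\theta$ and $\theta\mapsto2\kappa-\theta$.

**Step 2 (Limits of orbits).** Suppose that $x_k\to x$ and $T_{t^k}x_k\to x'$, where $\alpha=\beta=0$ at $x$. We claim that $h(x')=h(x)$. We drop the index $k$, and put $\Delta=\theta(x')-\theta(x)$.

Suppose first that $|\beta|\le|\alpha|$ along a subsequence. The cubic $r$ satisfies
$$\alpha t_2^3=t_2\big(r'(t_2)+r'(0)\big)-2\big(r(t_2)-r(0)\big).$$
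Both brackets are bounded, so $|\alpha||t_2|^3=O(1+|t_2|)$. Since $\alpha\to0$, we get $\alpha t_2\to0$. It follows that $\beta t_2\to0$ and $\alpha t_1\to\Delta$.

The value $p(t)$ is bounded. Multiplying its formula by $\alpha$ and passing to the limit gives $\theta\Delta+\Delta^2/2=0$. Thus $\theta(x')=\pm\theta(x)$.

If instead $|\alpha|\le|\beta|$ along a subsequence, the same argument with $s$ and $q$ gives $(\theta-\kappa)\Delta+\Delta^2/2=0$. Thus $\theta(x')\in\{\theta(x),2\kappa-\theta(x)\}$. The claim follows in both cases.

**Step 3 (Target).** The action is proper on $\{(\alpha,\beta)\ne0\}$. Indeed, near a point with $\alpha\neq0$, the coordinate $r_2+3\alpha t_2$ controls $t_2$, and then $\theta+\alpha t_1+\beta t_2$ controls $t_1$. The case $\beta\ne0$ is symmetric. On this open set, put
$$\mu(x)=\min_t|T_tx|,\qquad\chi(x,t)=\big(\mu(x)+1-|T_tx|\big)_+,\qquad f(x)=\frac{\int\chi(x,t)\,h(T_tx)\,dt}{\int\chi(x,t)\,dt}.$$
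By properness, $f$ is well defined and continuous there. On $\{\alpha=\beta=0\}$, put $f=h$. The resulting function is invariant.

The value $f(x)$ is an average of $h$ over translates of $x$ of norm at most $|x|+1$. By compactness and Step 2, $f$ is also continuous at the points with $\alpha=\beta=0$.

**Step 4 (Rigidity).** Let $F$ be continuous and invariant. Write $[\theta,\alpha,\beta]$ for the point with $\kappa=1$ and all remaining coordinates zero.

Translation by $(-2\theta/\alpha,0)$ sends $[\theta,\alpha,0]$ to $[-\theta,\alpha,0]$. Translation by $(0,-2(\theta-1)/\beta)$ sends $[\theta,0,\beta]$ to $[2-\theta,0,\beta]$. Letting $\alpha\to0$ and $\beta\to0$, we obtain
$$F[\theta,0,0]=F[-\theta,0,0]=F[2-\theta,0,0].$$
So $\theta\mapsto F[\theta,0,0]$ has period 2.

If $F$ is definable, the level set of this function containing $2\mathbb Z$ contains a half-line. By periodicity, the function is constant. Since $f[0,0,0]=1$ and $f[1,0,0]=-1$, we have $\|F-f\|_K\ge1$ on the set $K$ of these two points. ∎
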